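# Accuracy below machine precision: the ultraspherical spectral method for equations with polynomial coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ultraspherical spectral method returns Chebyshev coefficients that keep decaying far below the unit roundoff $\epsilon$. We ask whether these coefficients are correct. We consider a nonsingular, uniquely solvable linear differential equation with polynomial coefficients and right-hand side, solved by adaptive QR with $n$ unknowns, for small $\epsilon$ and without underflow. We prove that the rounding error in the $k$th coefficient is $\mathcal O(\epsilon)$ times a geometrically or factorially decaying sequence, whose rate can be taken arbitrarily close to that of a generic solution. If the dominant characteristic roots are simple and $k\epsilon$ is small, the rounding error is $\mathcal O(k\epsilon)$ relative to the local size of the coefficients of a generic solution, and the factor $k$ cannot be removed. For $n\ge C\log(1/\epsilon)$, the computed polynomial and each of its derivatives are accurate to $\mathcal O(\epsilon)$ on compact subsets of the largest Bernstein ellipse free of zeros of the leading coefficient. The constants depend on the problem but not on $n$.

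## 1. Introduction

Chebyshev coefficients obtained from samples of a function level off near the unit roundoff $\epsilon$. Those obtained from the ultraspherical spectral method of Olver and Townsend [14] behave differently. For the Airy equation, Olver and Townsend observed that their QR solver converges in very high order norms and resolves very high derivatives. They gave a heuristic explanation and proposed a modified solver, with the rotations adapted to each norm. Their observation suggests a sharper question about the unmodified solver: *how many digits of the tiny coefficients are correct, and where in the complex plane is the computed polynomial accurate?*

We answer this for problems on $[-1,1]$ of the form

$$\mathcal Lu=a^N(x)u^{(N)}+\cdots+a^0(x)u=f\qquad\text{and}\qquad\mathcal Bu=\mathbf c,\tag{1.1}$$

where $a^0,\dots,a^N,f$ are polynomials, $a^N$ has no zero on the interval, and the $N$ boundary conditions determine a unique solution. We use the standard model of floating-point arithmetic, with small $\epsilon$ and no underflow or overflow.

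For example, take the opening problem of [14],

$$u'+4xu=0\qquad\text{and}\qquad u(-1)=1.\tag{1.2}$$

Its solution is $e^{1-T_2(x)}$, so $u_{2j}=2e(-1)^jI_j(1)$ for $j\ge1$, where $I_j$ is a modified Bessel function. In particular, $u_{100}\approx1.6\times10^{-79}$. A normwise error bound says nothing about such a number. We show that every even-indexed coefficient $u_k$ is computed with *relative* error $\mathcal O((k+1)\epsilon)$, provided that $k\epsilon$ is small and the number of unknowns exceeds $k+C\log(1/\epsilon)$. We also show that, with enough unknowns, the computed polynomial has error $\mathcal O(\epsilon)$ on any fixed disk in $\mathbb C$.

In general, the coefficients of a generic solution of (1.1) decay roughly like $\theta_*^{-k}(k!)^{-\sigma}$, where $\sigma$ and $\theta_*$ can be read off from $\mathcal L$. We prove that the rounding errors decay at every rate $\theta<\theta_*$ (Theorem 5.1). When the roots that determine $\theta_*$ are simple, we prove a sharp relative error bound (Theorem 5.3).

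The proof rests on four observations:

1. An error committed in row $j$ and carried back through the rotations can reach every row above $j$, but only a bounded number of rows below it. Such errors are harmless in norms whose weights grow at least geometrically.
2. The current right-hand side is the image of the solution of a slightly perturbed infinite system. It therefore decays, and so do the errors made in updating it.
3. The vectors that encode the fill-in from the boundary rows are updated exactly like right-hand sides, so they decay too.
4. When $a^N$ is constant, the rotations approach the identity at precisely the rate needed to preserve factorial decay.

The paper is organized as follows. After reviewing earlier work, we describe the linear system and its solver in section 2. In section 3 we determine how the exact solution decays. Section 4 contains the rounding error analysis. In section 5 we deduce the main results and show that they are sharp, and the final section lists open problems.

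### 1.1. Existing results

#### 1.1.1. Stability of the ultraspherical method

The theory in [14] gives conditioning and exact-arithmetic convergence in polynomially weighted spaces. Cheng and Xu [4] study the sources of error, derive an effective condition number, and explain why the difference between successive discretizations falls below $\epsilon$. They caution that this difference does not measure accuracy. To our knowledge, no rounding error bound for the method has been proved that decays with the index of the coefficient.

#### 1.1.2. Recurrence relations

The adaptive solver descends from the algorithms of F. W. J. Olver [13] and Lozier [10]. Relative error propagation in recurrences is a classical subject; see Oliver [12] and Wimp [17]. Mezzarobba [11] bounds rounding errors in forward recurrences, including those for Taylor coefficients, by majorant series. The idea that rounding errors can themselves form an analytic function is present there. The rates of decay in recurrences for Chebyshev coefficients come from Perron–Kreuser theory, as used by Benoit, Joldeş and Mezzarobba [1]. Our Lemma 3.3 follows the Levinson-type method for difference equations [2]. What is new here is the analysis of an orthogonal factorization of a boundary value problem with dense rows.

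#### 1.1.3. Analytic continuation

Let $E_\tau$ denote the closed region bounded by the Bernstein ellipse with parameter $\tau$. If a function is bounded on $E_\theta$ and its values on $[-1,1]$ are known to accuracy $\epsilon$, then it is determined on $E_\tau$ only to about $\epsilon^{1-\log\tau/\log\theta}$; see Demanet and Townsend [6] and Trefethen [15]. Bornemann [3] and Wang and Huybrechs [16] compute small coefficients to high relative accuracy, but they require samples on complex contours. Corollary 5.2 gives the exponent $1$ from the ordinary solve on the interval. This is possible because the input is the differential equation rather than a set of samples.

#### 1.1.4. Structured QR factorizations

The standard backward error bounds for QR are columnwise and grow with the dimension [9]. Row-wise bounds are known for Householder QR with pivoting [5]. Dopico, Olshevsky and Zhlobich [7] show that fast QR solvers for rank-structured matrices need an analysis of their own and can be unstable. The solver considered here uses neither pivoting nor scaling, and it does not know the weights in which we measure its error.

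## 2. The almost banded system and its solver

Indices start at $0$, and $\langle k\rangle=k+1$. Throughout we assume:

- $a^0,\dots,a^N,f$ are polynomials, $N\ge1$, $a^N\ne0$ on $[-1,1]$, and $\mathcal L$ is not a constant multiple of $\mathrm d^N/\mathrm dx^N$.
- $\mathcal Bu=\sum_k\mathcal B_ku_k$ for $u=\sum_k u_kT_k$, where $\mathcal B_k\in\mathbb C^N$ and $\|\mathcal B_k\|\le C\langle k\rangle^p$ for some $p\ge0$. This includes Dirichlet, Neumann and higher order conditions.
- The homogeneous problem has only the zero solution.

The letter $C$ denotes constants that may depend on the problem (1.1) and on parameters that have been fixed. They never depend on $\epsilon$, on $n$, or on an index.

### 2.1. Structure of the operator

The method writes (1.1) as $A\mathbf u=\mathbf g$. The first $N$ rows of $A$ are $\mathcal B$, and the remaining rows are

$$\sum_{\lambda=0}^N\mathcal S_{N-1}\cdots\mathcal S_\lambda\,a^\lambda(\mathcal X_\lambda)\,\mathcal D_\lambda.\tag{2.1}$$

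The finitely supported vector $\mathbf g$ consists of $\mathbf c$ followed by the coefficients of $f$ in the ultraspherical basis $C^{(N)}$. The factors in (2.1) are as follows.

- We put $\mathcal D_0=I$. For $\lambda\ge1$, the only nonzero entries of $\mathcal D_\lambda$ are $2^{\lambda-1}(\lambda-1)!\,k$ in positions $(k-\lambda,k)$.
- For $k\ge2$, column $k$ of $\mathcal S_\lambda$ has the entries $\pm\lambda/(\lambda+k)$ in rows $k$ and $k-2$. For $\lambda=0$ these are $\pm\frac12$.
- $\mathcal X_\lambda$ is multiplication by $x$ in the basis $C^{(\lambda)}$, or in the basis $T$ if $\lambda=0$. It is tridiagonal with zero diagonal. Its off-diagonal entries are eventually rational in $k$ and tend to $\frac12$.

For those $\lambda$ with $a^\lambda\not\equiv0$, put $m_\lambda=N-\lambda+\deg a^\lambda$, and define

$$m=\max\Bigl(N,\max_\lambda m_\lambda\Bigr),\qquad\sigma=\min_{m_\lambda>0}\frac{N-\lambda}{m_\lambda}.$$

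Thus $\sigma>0$ exactly when $a^N$ is constant. Writing $\operatorname{lc}$ for the leading coefficient of a polynomial, define the *characteristic function*

$$\chi(z)=\begin{cases}a^N\!\left(\dfrac{z+z^{-1}}2\right),&\sigma=0,\\[2ex]a^N+\displaystyle\sum_{\lambda<N,\ \sigma m_\lambda=N-\lambda}\operatorname{lc}(a^\lambda)\,(z/2)^{m_\lambda},&\sigma>0.\end{cases}$$

Let $\theta_*$ be the smallest modulus of a zero of $\chi$, where for $\sigma=0$ only zeros outside the unit circle are counted. For $\sigma=0$, the interior of $E_{\theta_*}$ is the largest open Bernstein ellipse containing no zero of $a^N$. The zeros of $\chi$ with modulus $\theta_*$ are called *dominant*.

**Lemma 2.1.** *For $j\ge N$ we have $A_{jk}=0$ when $|j-k|>m$, and*

$$|A_{jk}|\le C\langle k\rangle^{1-\sigma(j-k)_+}.\tag{2.2}$$

*Each $A_{j,j-d}$ is a rational function of $j$ for large $j$. As $j\to\infty$, the Laurent polynomials*

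$$\chi_j(z)=\sum_{|d|\le m}\alpha_d(j)z^d,\qquad\alpha_d(j)=\frac{A_{j,j-d}}{2^{N-1}(N-1)!\,j}\left(\frac{j!}{(j-d)!}\right)^{\sigma},$$

*converge to $\chi$.*

*Proof.* After the shift by $N$ rows, the $\lambda$th term of (2.1) is supported on $|j-k|\le m_\lambda$. Its diagonals are eventually rational and of size $\mathcal O(k^{1-(N-\lambda)})$. Since $N-\lambda\ge\sigma m_\lambda$, this gives (2.2).

If $\sigma=0$, only the term $\lambda=N$ contributes to the limit, and it contributes $a^N((z+z^{-1})/2)$. If $\sigma>0$, that term contributes $a^N$. A term with $\lambda<N$ contributes $\mathcal O(j^{\sigma d-(N-\lambda)})$ to $\alpha_d(j)$, which tends to zero unless $d=m_\lambda$ and $\sigma m_\lambda=N-\lambda$. In that case, multiplying the lowest diagonals of the factors gives the limit $\operatorname{lc}(a^\lambda)2^{-m_\lambda}$. ∎

### 2.2. Adaptive QR in floating-point arithmetic

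We assume that the stored matrix $\hat A$ has the same band as $A$, that the stored vector $\hat{\mathbf g}$ vanishes beyond index $N+\deg f$, and that

$$|\hat A_{jk}-A_{jk}|\le C\epsilon\langle k\rangle^{1-\sigma(j-k)_+}\ \ (j\ge N),\qquad\|\hat{\mathcal B}_k-\mathcal B_k\|\le C\epsilon\langle k\rangle^p,\qquad|\hat g_j-g_j|\le C\epsilon.\tag{2.3}$$

Rounding the exact entries gives (2.3). So does multiplying out (2.1) in floating point, with Horner's rule for $a^\lambda(\mathcal X_\lambda)$. In that case the error in each term has the band of that term and is $\mathcal O(\epsilon k^{1-(N-\lambda)})$.

We use the filled-in format of [14]. Row $j$ is stored as some explicit entries, a right-hand side $r_j$, and a vector $\mathbf b_j\in\mathbb C^N$. Beyond the explicit entries, its entry in column $k$ is $\mathbf b_j^\top\hat{\mathcal B}_k$. Initially, a boundary row $j<N$ has no explicit entries and $\mathbf b_j=\mathbf e_j$. A row $j\ge N$ is explicit through column $j+m$ and has $\mathbf b_j=\mathbf 0$. We fix the order of the operations as follows.

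**Stage $t$** ($t=0,1,\dots$).

1. In rows $t,\dots,t+m$, evaluate those entries in columns up to $t+2m$ that are not yet explicit.
2. For $d=1,\dots,m$, rotate the *pivot row* $t$ with row $t+d$ so as to annihilate entry $(t+d,t)$. Apply the rotation to the explicit entries, the vectors $\mathbf b$ and the right-hand sides.

After $n$ stages, set $\hat u_k=0$ for $k\ge n$ and $\mathbf p_n=\mathbf 0$. With $M$ denoting the reduced matrix, compute for $j=n-1,\dots,0$

$$\mathbf p_j=\mathbf p_{j+1}+\hat{\mathcal B}_{j+2m+1}\hat u_{j+2m+1},\qquad\hat u_j=\frac1{M_{jj}}\Bigl(r_j-\sum_{k=j+1}^{j+2m}M_{jk}\hat u_k-\mathbf b_j^\top\mathbf p_j\Bigr).\tag{2.4}$$

The output is the polynomial $\hat u=\sum_{k<n}\hat u_kT_k$. Our bounds hold for every $n$, so the stopping rule plays no role.

At any moment, let $M$ be the infinite matrix that the stored numbers represent exactly. Put $\overline M_{jk}=|M_{jk}|$ for explicit entries and $\overline M_{jk}=|\mathbf b_j|^\top|\hat{\mathcal B}_k|$ for the others.

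Let $c,s$ be the *exact* cosine and sine determined by the two stored entries that define a rotation. We take the identity if both entries vanish. The sine of the $d$th rotation of stage $t$ is denoted by $s_{t,d}$. The computed cosine and sine have relative errors $\mathcal O(\epsilon)$ [9, Chap. 19]. Hence, for some $\gamma=C\epsilon$, a stored pair $(v,v')$ is replaced by

$$(\bar cv+\bar sv'+\delta,\ -sv+cv'+\delta'),\qquad|\delta|\le\gamma(|c||v|+|s||v'|),\quad|\delta'|\le\gamma(|s||v|+|c||v'|).\tag{2.5}$$

The annihilated entry is set to zero, which agrees with (2.5). A computed rotation increases the 2-norm of a pair by a factor of at most $1+2\gamma$. Evaluating an entry changes it by at most $\gamma\overline M_{jk}$.

## 3. Decay of the exact solution

Fix $\rho>1$, with $\rho<\theta_*$ if $\sigma=0$.

**Definition 3.1.** A positive sequence $\omega$ with $\omega_0=1$ is *admissible with constant $L$* if

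$$\omega_{k+1}\ge L^{-1}\langle k\rangle^{-\sigma}\omega_k\quad(k\ge0)\qquad\text{and}\qquad\omega_k\le L\rho^{j-k}\omega_j\quad(k\ge j).\tag{3.1}$$

The spaces $X_\omega$ and $Y_\omega$ have the norms

$$\|\mathbf x\|_\omega=\sup_k\frac{|x_k|}{\omega_k},\qquad\|\mathbf g\|'_\omega=\sup_j\frac{|g_j|}{\langle j\rangle\omega_j}.$$

We write $\kappa_\omega$ for the norm of $A^{-1}:Y_\omega\to X_\omega$.

By (2.2), (2.3) and (3.1), we have $\|A\|\le C$ and $\|\hat A-A\|\le C\epsilon$ as operators from $X_\omega$ to $Y_\omega$. These constants depend on $\omega$ only through $L$. In particular, $\kappa_\omega\ge1/C$.

We use one classical fact [8]. Let $\phi$ be a Laurent polynomial with no zero on the unit circle and with winding number $w$. Then the Toeplitz matrix $(\phi_{j-k})_{j,k\ge0}$ is Fredholm of index $-w$ on $\ell^1$, $c_0$ and $\ell^\infty$, and it is invertible on each of them if $w=0$.

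### 3.1. The rate of decay

**Lemma 3.2.** *Let $\omega$ be admissible. Suppose that either $\omega_k=\rho^{-k}$, or $\langle k\rangle^\sigma\omega_{k+1}/\omega_k\to1/\theta$ with $0<\theta<\theta_*$. Then $A:X_\omega\to Y_\omega$ has a bounded inverse. Moreover, for all data $(\mathbf c,f)$ outside a proper subspace,*

$$\limsup_{k\to\infty}\bigl((k!)^\sigma|u_k|\bigr)^{1/k}=1/\theta_*.\tag{3.2}$$

*Proof.* Consider the matrix with entries $A_{jk}\omega_k/(\langle j\rangle\omega_j)$ on $\ell^\infty$. The boundary rows form a bounded operator of finite rank, and a banded matrix whose entries tend to zero is compact. By Lemma 2.1, our matrix is therefore a compact perturbation of a nonzero multiple of the Toeplitz matrix with symbol $\chi(\theta z)$. For $\omega_k=\rho^{-k}$, the symbol is $\chi(\rho z)$ if $\sigma=0$ and the constant $a^N$ if $\sigma>0$.

Each of these symbols has winding number zero. For $\sigma>0$, this is because $\chi$ is a polynomial without zeros in $|z|<\theta_*$. For $\sigma=0$, the function $\chi(e^{i\varphi})=a^N(\cos\varphi)$ is even and nonzero, $\chi$ has no zeros in $1\le|z|<\theta_*$, and (3.1) forces $\theta\ge\rho$. Thus $A$ has index zero. A vector in its kernel defines an analytic solution of the homogeneous problem, so $A$ is invertible. This also gives the upper bound in (3.2) for all data.

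Now take $\omega_k=\theta^{-k}(k!)^{-\sigma}$ with $\theta$ slightly larger than $\theta_*$, and work on $c_0$. The winding number is the number $\mu\ge1$ of dominant zeros, counted with multiplicity. Hence $A$ is injective, with closed range of codimension $\mu$. Finitely supported vectors are dense, so those in the range form a subspace $Z_\theta$ of codimension $\mu$ among them. The subspaces $Z_\theta$ are nested, so they coincide. For $\mathbf g$ outside this subspace, $\theta^k(k!)^\sigma u_k\not\to0$ for every $\theta>\theta_*$. ∎

### 3.2. The envelope

In this subsection we assume that the dominant zeros $z_1,\dots,z_\mu$ are simple.

Let $q$ be a positive integer for which $q\sigma$ is an integer. By Lemma 2.1, each $\alpha_d(j)$ is a bounded meromorphic function of $j^{-1/q}$ near $0$, and is therefore analytic there. The zeros $z_i(j)$ of $\chi_j$ near $z_i$ are then analytic in $j^{-1/q}$ too. Their moduli are eventually ordered, and we label them so that $|z_1(j)|\le|z_i(j)|$ for all $i$ and all $j\ge j_0$. Define the *envelope*

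$$\omega_k^*=\frac{|\Lambda_k|}{(k!)^\sigma},\qquad\Lambda_k=\prod_{l=j_0+1}^k\frac1{z_1(l)},$$

where empty products equal $1$. For small $\delta_0$, the weights $\omega_k^\delta=e^{\delta k}\omega_k^*$ with $0\le\delta\le\delta_0$ are admissible with a common constant.

**Lemma 3.3.** *Suppose that the dominant zeros are simple. If $\delta_0$ is small enough, then:*

*(a) $\kappa_{\omega^\delta}\le C/\delta$ for $0<\delta\le\delta_0$, and $|u_k|\le C\omega_k^*$.*

*(b) For all data outside a hyperplane, among any $\mu$ consecutive, sufficiently large indices there is a $k$ with $|u_k|\ge\omega_k^*/C$.*

*Proof.* Lemma 3.2 applies to $\omega^\delta$ for $\delta>0$. Let $A\mathbf x=\mathbf g$ with $\mathbf x\in X_{\omega^\delta}$, and abbreviate $\|\mathbf x\|=\|\mathbf x\|_{\omega^\delta}$. Split the sequence $G_j=g_j/(\langle j\rangle\omega_j^\delta)$ in any way as $G'+G''$. We claim that

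$$\|\mathbf x\|\le C\bigl(\delta^{-1}\|G'\|_\infty+\|G''\|_1\bigr),\tag{3.3}$$

with $C$ independent of $\delta$.

Put $\xi_k=(k!)^\sigma x_k$ and $\Omega_k=e^{\delta k}|\Lambda_k|$, so that $\|\mathbf x\|=\sup_k|\xi_k|/\Omega_k$. Put also $\eta_j=j^{-1-1/q}$, and note that an analytic function of $j^{-1/q}$ has increments $\mathcal O(\eta_j)$. Let $J$ be large. Only constants written $C_J$ will depend on it. Lemma 3.2 with the weight $\rho^{-k}$ gives

$$|\xi_k|/\Omega_k\le C_J(\|G'\|_\infty+\|G''\|_1)\qquad(k\le J).\tag{3.4}$$

*Removing the other zeros.* Write $\chi_j=h_j\pi_j$, where

$$\pi_j(z)=\prod_{i=1}^\mu\Bigl(1-\frac z{z_i(j)}\Bigr)=\sum_e\pi_{j,e}z^e,\qquad h_j(z)=\sum_dh_{j,d}z^d,$$

and set $v_j=\sum_e\pi_{j,e}\xi_{j-e}$. Since $\pi_{j-d,e}-\pi_{j,e}=\mathcal O(\eta_j)$, row $j\ge J$ of $A\mathbf x=\mathbf g$ gives

$$\sum_d\Bigl(h_{j,d}\frac{\Omega_{j-d}}{\Omega_j}\Bigr)\frac{v_{j-d}}{\Omega_{j-d}}=\frac{\langle j\rangle G_j}{2^{N-1}(N-1)!\,j}+\mathcal O(\eta_j\|\mathbf x\|).$$

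Move the terms with $j-d<J$ to the right, where they are controlled by (3.4).

The limit $h$ of $h_j$ has no zero on $|z|=\theta_*$. Its winding number on that circle is zero, because both $\chi$ and $\lim\pi_j$ have winding number zero on slightly smaller circles. For large $J$ and small $\delta_0$, the matrix on the left is thus a small perturbation of the invertible Toeplitz matrix with symbol $h(\theta_*z)$, on both $\ell^1$ and $\ell^\infty$. It follows that $(v_j/\Omega_j)_{j\ge J}=v'+v''$, with

$$\|v'\|_\infty\le C\|G'\|_\infty,\qquad\|v''\|_1\le C_J(\|G'\|_\infty+\|G''\|_1)+CJ^{-1/q}\|\mathbf x\|.\tag{3.5}$$

*Diagonalizing the dominant part.* The vector $\Xi_j=(\xi_j,\dots,\xi_{j-\mu+1})^\top$ satisfies

$$\Xi_j=V_jD_jV_j^{-1}\Xi_{j-1}+v_j(1,0,\dots,0)^\top,$$

where $D_j=\operatorname{diag}(1/z_i(j))$ and $V_j$ has the columns $(1,z_i(j),\dots,z_i(j)^{\mu-1})^\top$. The matrices $V_j^{\pm1}$ are bounded, and $V_j^{-1}V_{j-1}=I+\mathcal O(\eta_j)$. Hence $\Phi_j=V_j^{-1}\Xi_j$ satisfies

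$$\Phi_j=D_j(I+\mathcal O(\eta_j))\Phi_{j-1}+\mathcal O(|v_j|).\tag{3.6}$$

Since $\|D_j\|_2=e^{-\delta}\Omega_j/\Omega_{j-1}$ and $\sum\eta_j<\infty$, we obtain

$$\sup_{j\ge J}\frac{\|\Phi_j\|}{\Omega_j}\le C\Bigl(\frac{\|\Phi_{J-1}\|}{\Omega_{J-1}}+\frac{\|v'\|_\infty}\delta+\|v''\|_1\Bigr).$$

Combine this with (3.4) and (3.5), and fix $J$ so large that the term $CJ^{-1/q}\|\mathbf x\|$ can be absorbed. This proves (3.3).

Taking $G''=0$ gives the bound on $\kappa_{\omega^\delta}$. Taking $G'=0$ and letting $\delta\to0$ gives

$$\|A^{-1}\mathbf g\|_{\omega^*}\le C\sum_j\frac{|g_j|}{\langle j\rangle\omega_j^*},\tag{3.7}$$

which completes (a).

For (b), let $\mathbf g$ be any vector for which the sum in (3.7) is finite, and repeat the argument with $\delta=0$ and $G'=0$. Then $(v_j/|\Lambda_j|)\in\ell^1$. By (3.6), the first component of $\Phi_j/\Lambda_j$ has summable increments. Its limit $\psi(\mathbf g)$ is a linear functional, and it is continuous in the weighted $\ell^1$ norm by (3.7).

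For $\xi_k=\Lambda_k$ we have $\xi_{j-d}/\xi_j=z_1(j)^d+\mathcal O(\eta_j)$. The corresponding vector $\mathbf g=A\mathbf x$ therefore has finite weighted $\ell^1$ norm, and $\psi(\mathbf g)=1$. By density, $\psi$ does not vanish identically on finitely supported vectors. Whenever $\psi(\mathbf g)\ne0$, we have $\|\Xi_j\|\ge|\Lambda_j|/C$ for large $j$, which is (b). ∎

## 4. Rounding errors in the adaptive QR factorization

Let $M^t$ and $\mathbf r^t$ be the matrix and right-hand side at the start of stage $t$. Let $Q_t$ be the product, in order, of the adjoints of the exact rotations of the earlier stages. Without rounding, $Q_tM^t$ would equal $A$. Let $\beta_t$ be the Frobenius norm of the vectors $\mathbf b_j$, $j\ge t$, at the start of stage $t$.

We first work under two hypotheses on a stage $t$, with $K\ge1$:

$$\beta_t\le K\langle t\rangle^{-p},\tag{H1}$$

$$|s_{t,d}|\le C_0\,\omega_{t+d}/\omega_t\qquad(1\le d\le m).\tag{H2}$$

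They are verified in Lemma 4.3. In the next two lemmas $\omega$ is admissible, and the constants depend on $L$ and $C_0$ but not on $K$ or $\kappa_\omega$.

### 4.1. Propagation of local errors

**Lemma 4.1.** *Let $Q$ be the product of the adjoints of an initial segment of the rotations, all of which satisfy (H2). Then $|Q_{ij}|\le\Pi_{ij}$, where*

$$\Pi_{ij}=\begin{cases}1,&i\le j,\\C\omega_i/\omega_j,&j<i\le j+m,\\0,&i>j+m.\end{cases}$$

*The matrix $\Pi$ is bounded on $Y_\omega$.*

*Proof.* To form $Q\mathbf e_j$, apply the adjoint rotations starting from the last. The vector has 2-norm one throughout, and stages after $j$ do not change it. In the remaining stages, a component $i>j$ is changed only by rotations of rows $t$ and $i$ with $i-m\le t\le j$. Each of these increases its modulus by at most $|s_{t,i-t}|\le C_0\omega_i/\omega_t\le C\omega_i/\omega_j$. Finally, (3.1) gives $\sum_j\Pi_{ij}\langle j\rangle\omega_j\le C\langle i\rangle\omega_i$. ∎

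The next lemma applies with $\mathbf g$ as in section 2. It also applies with $\mathbf g=\mathbf e_i$ for $i<N$, in which case the role of $r_j$ is played by the $i$th component of $\mathbf b_j$.

**Lemma 4.2.** *Suppose that $\kappa=\kappa_\omega<\infty$ and that (H1) and (H2) hold for all stages before $t$. Put $U=1+\|A^{-1}\mathbf g\|_\omega$. There is a $C$ such that, if $CK\kappa\epsilon\le1$, then:*

*(a) $\sum_k\overline M^t_{jk}\omega_k\le CK\langle j\rangle\omega_j$ for every $j$.*

*(b) $\|Q_tM^t-A\|\le CK\epsilon$ and $\|(Q_tM^t)^{-1}\|\le2\kappa$, as operators between $X_\omega$ and $Y_\omega$.*

*(c) The solution $\mathbf y^t\in X_\omega$ of $M^t\mathbf y^t=\mathbf r^t$ satisfies $\|\mathbf y^t-A^{-1}\mathbf g\|_\omega\le CK\kappa\epsilon U$.*

*Proof.* Let $t'<t$. We first show that, throughout stage $t'$,

$$\overline M_{jk}\le CK\langle t'\rangle\langle k-t'\rangle^p\qquad(t'\le j\le t'+m,\ k\ge t').\tag{4.1}$$

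These rows vanish in the columns $k<t'$. An implicit entry satisfies $\overline M_{jk}\le C\beta_{t'}\langle k\rangle^p\le CK\langle k-t'\rangle^p$.

A column $k\le t'+2m$ becomes explicit in stage $t''=(k-2m)_+$. At that moment its entries in the rows from $t''$ on are either evaluated fill-in entries, of size at most $CK$, or original entries, of size at most $C\langle k\rangle$. At most $3m+1$ of them are nonzero, and the column then undergoes at most $m(2m+1)$ rotations. This proves (4.1).

*(a)* Call $\nu_j=\sum_k\overline M_{jk}\omega_k$ the *size* of row $j$. By (4.1) and (3.1), the pivot row has size at most $CK\langle t'\rangle\omega_{t'}$ throughout its stage, and it is not changed afterwards.

Any row $j$ begins with size at most $C\langle j\rangle\omega_j$. Before it becomes the pivot row, it takes part in at most $m$ rotations and $m$ evaluation steps. An evaluation multiplies its size by at most $1+\gamma$. A rotation with pivot row $t'$ replaces its size by at most $(1+\gamma)(\nu_j+|s_{t',j-t'}|\nu_{t'})$, and (H2) gives

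$$|s_{t',j-t'}|\nu_{t'}\le CK\langle j\rangle\omega_j.\tag{4.2}$$

Hence $\nu_j\le CK\langle j\rangle\omega_j$ at all times up to the start of stage $t$.

*(b)* Each operation replaces $M$ by $GM+E$. Here $G$ is an exact rotation or the identity, and $E$ is supported on the rows involved.

Consider a rotation of rows $t'$ and $j$. By (2.5), the rows of $E$ have sizes at most $\gamma(\nu_{t'}+\nu_j)$ and $\gamma(|s|\nu_{t'}+\nu_j)$, respectively. By (3.1) and (4.2), each affected row $i$ of $E$ satisfies

$$\sum_k|E_{ik}|\omega_k\le CK\epsilon\langle i\rangle\omega_i.$$

The same bound holds for evaluations.

Telescoping gives $Q_tM^t-\hat A=\sum QE$. The sum runs over all operations, and $Q$ is the product of the adjoint rotations up to and including the given operation. Every such $Q$ is dominated by the same matrix $\Pi$, and every row is involved in at most $3m+1$ operations. Lemma 4.1 now gives the first bound in (b), independently of $t$. The second follows from a Neumann series.

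*(c)* We use induction on $t$, so we may assume that $\|\mathbf y^{t'}\|_\omega\le2U$ for $t'<t$. From $\mathbf r^{t'}=M^{t'}\mathbf y^{t'}$ and (a), we have

$$|r_j|\le CKU\langle j\rangle\omega_j\tag{4.3}$$

at the start of stage $t'$. By (H2), the same bound holds throughout that stage with a larger constant. The constant does not grow from stage to stage, since (4.3) is derived afresh from $\mathbf y^{t'}$ each time.

The argument for (b), applied to the right-hand side, gives $\|Q_t\mathbf r^t-\mathbf g\|'_\omega\le CKU\epsilon$. Now

$$\mathbf y^t-A^{-1}\mathbf g=(Q_tM^t)^{-1}\bigl[(Q_t\mathbf r^t-\mathbf g)-(Q_tM^t-A)A^{-1}\mathbf g\bigr].$$

This proves (c). The smallness condition on $\epsilon$ then gives $\|\mathbf y^t\|_\omega\le2U$, which closes the induction. ∎

### 4.2. Decay of the fill-in and of the rotations

**Lemma 4.3.** *There is a $C$ such that, for $C\epsilon\le1$ and all $t$,*

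$$\beta_t\le C\langle t\rangle^{-p}\qquad\text{and}\qquad|s_{t,d}|\le C\langle t\rangle^{-\sigma d}.$$

*Consequently (H1) and (H2) hold at every stage for every admissible weight, with $C_0$ depending on the weight only through $L$.*

*Proof.* We use only the weight $\omega_k=\rho^{-k}$. For this weight, (H2) is automatic with $C_0=\rho^m$, and $\kappa_\omega<\infty$ by Lemma 3.2.

*The fill-in.* Suppose that (H1) holds before stage $t$. Parts (a) and (c) of Lemma 4.2, with $\mathbf g=\mathbf e_0,\dots,\mathbf e_{N-1}$, give

$$\beta_t\le C_1K\langle t\rangle\rho^{-t},$$

where $C_1$ is independent of $K$. Choose $t_0\ge1$ so that $C_1\langle t\rangle^{p+1}\rho^{-t}\le1$ for $t\ge t_0$, and put $K=2\sqrt N\,t_0^p$. Take $\epsilon$ so small that Lemma 4.2 applies with this $K$ and that $(1+2\gamma)^{mt_0}\le2$.

For $t<t_0$, (H1) holds because $\beta_t\le(1+2\gamma)^{mt}\sqrt N$. For $t\ge t_0$, it follows by induction from the bound above. This finishes the proof if $\sigma=0$, so assume that $\sigma>0$.

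*The pivots.* For $t\ge1$, let $H_t$ be the 2-norm of the entries of $M^t$ in column $t$ and rows $t,\dots,t+m$. The leading $t\times t$ block of $M^t$ is nonsingular, because $M^t$ is injective and its first $t$ columns vanish below that block. Choose $\mathbf x$ supported on $0,\dots,t$, with $x_t=1$ and $(M^t\mathbf x)_j=0$ for $j<t$. Then $Q_tM^t\mathbf x$ has 2-norm $H_t$ and is supported on $0,\dots,t+m$. By Lemma 4.2(b),

$$\rho^t\le\|\mathbf x\|_\omega\le C\|Q_tM^t\mathbf x\|'_\omega\le CH_t\rho^t/\langle t\rangle.$$

Thus $H_t\ge\langle t\rangle/C$.

*The sines.* We use downward induction on $d$. Assume the bound for all stages and all offsets larger than $d$. Let $t$ be large and let $d\le d'\le m$.

Entry $(t+d',t)$ is initially $\mathcal O(t^{1-\sigma d'})$, by (2.2) and (2.3). Before stage $t$ it is changed by at most $m$ rotations, all with offsets larger than $d'$. By the induction hypothesis and (4.1), each of them multiplies it by a bounded factor and adds $\mathcal O(t^{1-\sigma(d+1)})$. Hence

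$$|M^t_{t+d',t}|\le Ct^{1-\sigma d}\qquad(d\le d'\le m).$$

These entries are $o(t)$. For $t\ge C$, the entries of column $t$ in rows $t,\dots,t+d-1$ therefore have 2-norm at least $H_t/2$. Just before the $d$th rotation, the pivot has modulus at least $(1-\gamma)^mH_t/2$, and entry $(t+d,t)$ has not yet been changed in this stage. It follows that $|s_{t,d}|\le Ct^{-\sigma d}$. For bounded $t$ we use $|s_{t,d}|\le1$.

The last assertion of the lemma follows from the first inequality in (3.1). ∎

### 4.3. Truncation and back substitution

**Theorem 4.4.** *Let $\omega$ be admissible with constant $L$, let $\kappa=\kappa_\omega<\infty$, and put $U=1+\|\mathbf u\|_\omega$. There is a $C$, depending on $\omega$ only through $L$, such that if $C\kappa\epsilon\le1$, then the algorithm does not break down and*

$$|\hat u_k-u_k|\le C\kappa\epsilon U\omega_k+C\sup_{j\ge n}\rho^{j-k}|u_j|\qquad(0\le k<n).$$

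*Proof.* By Lemma 4.3, Lemma 4.2 applies with a fixed $K$, both for $\omega$ and for the weight $\rho^{-k}$. The vector $\mathbf y=\mathbf y^n$ is the same for the two weights, by uniqueness in the larger space. By Lemma 4.1, the operator $(M^n)^{-1}=(Q_nM^n)^{-1}Q_n$ has norm at most $C\kappa$ for the first weight and at most $C$ for the second.

Since $M^n$ is injective, its leading $n\times n$ triangular block is nonsingular. Let $\mathbf x$ be the exact solution of this triangular system, padded with zeros. The vector $M^n(\mathbf y-\mathbf x)$ vanishes in the rows $j<n$. In the rows $j\ge n$ it equals $\sum_{k\ge n}M^n_{jk}y_k$. Using the weight $\rho^{-k}$, we find

$$|x_k-y_k|\le C\sup_{j\ge n}\rho^{j-k}|y_j|.$$

Together with Lemma 4.2(c) and (3.1), this gives the asserted bound with $x_k$ in place of $\hat u_k$. In particular, $\|\mathbf x\|_\omega\le CU$.

It remains to treat back substitution. The vector $\boldsymbol\zeta=M^n(\hat{\mathbf u}-\mathbf x)$ is supported on $j<n$. In row $j$ of (2.4), the term containing $\hat u_k$ is subject to at most $k-j+C$ roundings. After increasing $\gamma$ by a constant factor, we have

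$$|\zeta_j|\le\gamma|r_j^n|+\sum_{k\ge j}\bigl((1+\gamma)^{k-j+1}-1\bigr)\overline M^n_{jk}|\hat u_k|.$$

We may assume that $1+\gamma\le\rho^{1/2}$, so the factor in parentheses is at most $\gamma\langle k-j\rangle\rho^{(k-j)/2}$. Now (4.1), (4.3) and (3.1) give $\|\boldsymbol\zeta\|'_\omega\le C\epsilon(U+\|\hat{\mathbf u}\|_\omega)$. Therefore

$$\|\hat{\mathbf u}-\mathbf x\|_\omega\le C\kappa\epsilon\bigl(U+\|\hat{\mathbf u}-\mathbf x\|_\omega\bigr).$$

The norm on the right is finite and can be absorbed, which completes the proof. ∎

## 5. Accuracy of the computed solution

Throughout this section, the problem and the algorithm are those of section 2.

### 5.1. Convergence in the complex plane

**Theorem 5.1.** *Let $0<\theta<\theta_*$, with $\theta>1$ if $\sigma=0$. There is a $C$ such that, for $C\epsilon\le1$, all $n\ge1$ and all $k\ge0$,*

$$|\hat u_k-u_k|\le C\bigl(\epsilon+e^{-(n-k)/C}\bigr)\frac{\theta^{-k}}{(k!)^\sigma}.$$

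*Proof.* Let $\omega_k=\theta^{-k}(k!)^{-\sigma}$, and choose $\rho<\theta$ if $\sigma=0$. By Lemma 3.2, $\kappa_\omega<\infty$ and $|u_k|\le C\omega_k$. The latter settles the case $k\ge n$.

For some $\rho_1>\rho$, we have $\omega_j\le C\rho_1^{k-j}\omega_k$ whenever $j\ge k$. Hence the last term in Theorem 4.4 is at most $C(\rho/\rho_1)^{n-k}\omega_k$. ∎

**Corollary 5.2.** *Let $\tau>1$, with $\tau<\theta_*$ if $a^N$ is not constant. For each integer $\lambda\ge0$ there is a $C$ such that, for $C\epsilon\le1$ and all $n\ge1$,*

$$\max_{x\in E_\tau}|\hat u^{(\lambda)}(x)-u^{(\lambda)}(x)|+\Bigl(\sum_k\langle k\rangle^{2\lambda}|\hat u_k-u_k|^2\Bigr)^{1/2}\le C\bigl(\epsilon+e^{-n/C}\bigr).$$

*Proof.* Take $\tau_1>\tau$. If $\sigma=0$, choose $\tau_1$ and $\theta$ so that $\tau_1<\theta<\theta_*$. Then $\tau_1^k\theta^{-k}(k!)^{-\sigma}$ decays at least geometrically. Using Theorem 5.1 for $k<n$ and the bound on $u_k$ for $k\ge n$, we obtain

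$$\sum_k\tau_1^k|\hat u_k-u_k|\le C(\epsilon+e^{-n/C}).$$

This bounds the second term. For the first, use $|T_k|\le\tau_1^k$ on $E_{\tau_1}$ and Cauchy's estimate. ∎

For polynomial coefficients, the second term establishes the convergence in higher order norms that was observed in [14], with no change to the solver. The first term shows that the same computation continues the solution analytically, with an error proportional to $\epsilon$ and with $\mathcal O(\log(1/\epsilon))$ unknowns.

**Remark.** By (4.3), the computed residual that the adaptive algorithm monitors is $\mathcal O(n\,\theta^{-n}(n!)^{-\sigma})$. It has no plateau at the level $\epsilon$, so in the absence of underflow any positive tolerance is met. To obtain full accuracy away from the interval, the tolerance should in general be set below $\epsilon$.

### 5.2. Relative accuracy

**Theorem 5.3.** *Suppose that the dominant zeros of $\chi$ are simple. There is a $C$ such that, for all $n\ge1$ and all $k$ with $C\langle k\rangle\epsilon\le1$,*

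$$|\hat u_k-u_k|\le C\bigl(\langle k\rangle\epsilon+e^{-(n-k)/C}\bigr)\,\omega_k^*.$$

*For all data outside a hyperplane, and for large $k$, the factor $\omega_k^*$ may be replaced by $\max_{0\le d<\mu}k^{-\sigma d}|u_{k-d}|$. In particular, among any $\mu$ consecutive large indices in this range, at least one coefficient has relative error $\mathcal O(k\epsilon+e^{-(n-k)/C})$.*

*Proof.* For $k\ge n$, use $|u_k|\le C\omega_k^*$. For $k<n$, apply Theorem 4.4 with the weight $\omega^\delta$, where $\delta=\delta_0/\langle k\rangle$. By Lemma 3.3(a), we have $\kappa\le C\langle k\rangle$ and $U\le C$, while $\omega_k^\delta\le e^{\delta_0}\omega_k^*$. The truncation term is bounded as in Theorem 5.1. The remaining claims follow from Lemma 3.3(b) and $\omega_k^*\asymp k^{-\sigma d}\omega_{k-d}^*$. ∎

When $\mu>1$, some coefficients may vanish through symmetry or oscillation. This is why the error is compared with a group of $\mu$ neighbours.

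### 5.3. Examples and sharpness

For (1.2) we have $\sigma=\frac12$ and $\chi(z)=1+z^2$. For $j\ge3$, row $j$ of the system reads $u_{j-2}+ju_j-u_{j+2}=0$, so

$$\chi_j(z)=1+\sqrt{1-1/j}\;z^2+\mathcal O(j^{-2})z^{-2}.$$

Hence $|z_1(j)|=1+1/(4j)+\mathcal O(j^{-2})$ and $\omega_k^*\asymp\langle k\rangle^{-1/4}(k!)^{-1/2}$. By Stirling's formula and $I_j(1)\sim2^{-j}/j!$, this is the size of $|u_k|$ for every even $k$. Theorem 5.3 thus gives the claim made in the introduction.

The same example shows that *the factor $k$ cannot be removed*. Replacing $4$ by $4(1+\epsilon)$ is consistent with (2.3), and it changes $u_{2j}$ to $2e^{1+\epsilon}(-1)^jI_j(1+\epsilon)$. Since $I_j(1+\epsilon)\ge(1+\epsilon)^jI_j(1)$, the relative change in $u_k$ is at least $k\epsilon/2$, even if all subsequent arithmetic is exact.

For the Airy equation $u''-xu=0$ with Dirichlet conditions, we have $\sigma=\frac23$ and $\chi(z)=1-(z/2)^3$. There are three simple dominant zeros, so Theorem 5.3 applies, and Corollary 5.2 holds on every compact subset of $\mathbb C$.

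Rational coefficients are covered by clearing denominators. For $(ax^2+1)u'+u=0$ with $a>0$, the dominant zeros are simple, and the limiting ellipse passes through $\pm i/\sqrt a$.

Finally, *the ellipse in Corollary 5.2 cannot be enlarged in general, even when the solution is entire*. The problem

$$(x-2)u'+u=1\qquad\text{and}\qquad u(-1)=1$$

has the solution $u\equiv1$. If the boundary value is stored as $1+\epsilon$, the solution becomes $1-3\epsilon/(x-2)$, which has a pole on the boundary of $E_{\theta_*}$. With exact arithmetic thereafter, the computed coefficients converge to those of this function as $n\to\infty$. The computed polynomials are therefore unbounded on every larger ellipse.

## 6. Future work

Our constants depend on the equation, and we have not tracked their growth for singularly perturbed problems. Bounds that are uniform in a small parameter would require estimates of $\kappa_\omega$ for weights that stay flat until the solution is resolved.

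The constants also depend on the bandwidth. If an analytic coefficient is replaced by a polynomial whose degree grows with $\log(1/\epsilon)$, our theorems apply to each polynomial equation separately, but not uniformly. A uniform result should require the Chebyshev coefficients of the data to be accurate in a weighted sense.

When a dominant zero is multiple, Theorem 5.1 and Corollary 5.2 remain valid, but we have not proved an analogue of Theorem 5.3. We expect one to hold with a higher power of $k$.
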